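\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hel}{\mathsf H}
\newcommand{\one}{\mathbf 1}

\title{When is the squared-norm test optimal? A sharp information boundary for high-dimensional Behrens--Fisher problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine when the squared-norm test for two Gaussian means is asymptotically uniformly most powerful among orthogonally invariant tests. Let $\Omega$ be the covariance of the normalized mean contrast, $m$ the number of matched residuals, and $d=\{\lambda_{\max}(\Omega)-\lambda_{\min}(\Omega)\}/\{\tr(\Omega^2)\}^{1/2}$. Over local alternatives of a given norm, the laws of the Gram matrix of the contrast and residuals have Hellinger diameter of exact order $\min\{1,\sqrt m\,d\}$. This holds for every dimension, sample size and covariance. No test based on this matrix exceeds the normal-reference power by more than a constant times $\sqrt m\,d$, in any direction or at any level. As the dimension and sample sizes grow, the exactly calibrated squared-norm test is asymptotically uniformly most powerful in this class if and only if $md^2\to0$. For comparable, possibly noncommuting group covariances, a similar power bound covers every test based on the interpoint distances of the full samples.
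\end{abstract}

\section{Introduction}
When two mean vectors are compared in high dimension, the usual statistic is the squared Euclidean norm of the difference of sample means, possibly after recentering (Dempster, 1958; Bai and Saranadasa, 1996; Chen and Qin, 2010). Its calibration under unequal covariances is well developed. Normal-reference and randomization methods now accommodate general spectra (Zhang et al., 2021; Wang and Xu, 2022; Wang, 2026).

The choice of the statistic is less well understood. In fixed dimension with a common covariance, Hotelling's test is uniformly most powerful among affine invariant tests (Lehmann and Romano, 2005). The guarantees available for the squared norm are of minimax type (Ingster and Suslina, 2003; Ramdas et al., 2015; Blanchard and Fermanian, 2021). They concern the least favorable signal direction and leave room for large gains in other directions. Random projection and covariance shrinkage do achieve such gains in some regimes (Lopes et al., 2011; Li et al., 2020; Robinson and Latimer, 2025; Feng et al., 2026). We ask exactly when a gain is possible.

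Our starting point is a theorem of Wang (2026). Let $X_0\sim N(\theta,\Omega)$ be the normalized mean contrast in $\R^p$, and let $\lambda_1\ge\cdots\ge\lambda_p\ge0$ be the eigenvalues of $\Omega$. Put
\begin{equation}\label{eq:def}
 T=\|X_0\|^2,\qquad A=\tr(\Omega^2)>0,\qquad
 d=\frac{\lambda_1-\lambda_p}{\sqrt A},\qquad r=\frac{\lambda_1}{\sqrt A}.
\end{equation}
Theorem 3.5 of that paper shows that, for $\|\theta\|^2$ of order $\sqrt A$, the law of $T$ becomes independent of the direction of $\theta$ if and only if $d\to0$. This is a property of one statistic. The samples also supply $m$ residual vectors with covariance $\Omega$, which a test could use to locate the signal among the eigenspaces.

We measure the directional information in the contrast and the residuals together, and show that it has exact order $\min\{1,\sqrt m\,d\}$ in Hellinger distance. The constants depend only on the local signal strength. This gives a finite-sample bound on the power of every orthogonally invariant test. It also identifies $md^2\to0$ as the necessary and sufficient condition for the squared-norm test to be asymptotically best in all directions at once. For an AR(1) covariance with fixed nonzero correlation, the condition is $m/p\to0$. Thus the squared norm has an optimality property like Hotelling's in a regime where Hotelling's statistic does not exist.

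Three further results follow. The directional diameter of $T$ itself, which Wang (2026) placed between orders $d^2$ and $d^{1/4}$, has order $d$. Signals that give $T$ the same first $k$ cumulants give Gram laws within order $(\sqrt m\,r)^k$ of each other. Finally, a power bound holds for the full samples when the two covariances are comparable, whether or not they commute.

Several earlier results are related. Robinson and Latimer (2025) optimize power within a class of shrinkage statistics when $p/m$ tends to a limit below one. The preprint arXiv:2612.45183 compares a rotation test with tests that know the covariances and a given subspace. The closest information bounds concern regression with unknown design covariance (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). They are worst-case bounds for estimating a signal of constant size, whereas ours hold at each covariance, at the detection scale. The statistics in our lower bounds are split-sample versions of the moment estimators of Kong and Valiant. Our upper bounds cannot be obtained by approximating the Gram matrix by a Gaussian matrix in total variation. Even for $\Omega=I_p$, that requires $m^3/p\to0$ (Jiang and Li, 2015; Bubeck et al., 2016).

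The main tool is a bound for the Fisher information of a Gram matrix. Under exponential tilting, the score is the best unbiased estimator of a resolvent, so any other unbiased estimator bounds the information. We build one by iterating a resolvent identity over independent centered rows contained in the Gram matrix. The weighting of these rows follows the convolution inequality of Stam (1959). We also use a prior of the type introduced by Kiefer and Schwartz (1965), and adapt a reflection coupling and a Poisson mixture that Wang (2026) applied to $T$.

Section~\ref{sec:setup} defines the tests and experiments. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their scope. The proofs are in the appendices.

\section{Test statistic and invariant experiments}\label{sec:setup}
\subsection{Test statistic and normal reference}
Let $Y_{ij}\sim N(\mu_i,\Sigma_i)$, $1\le j\le n_i$, $i=1,2$, be independent, with $n_i\ge2$. The null hypothesis is $\mu_1=\mu_2$. Put $n=n_1+n_2$, $w_1=n_2/n$, $w_2=n_1/n$, and
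\[
 X_0=\sqrt{n_1n_2/n}\,(\bar Y_1-\bar Y_2),\qquad
 \theta=\E X_0,\qquad \Omega=w_1\Sigma_1+w_2\Sigma_2 .
\]
Singular covariances are allowed. With the notation \eqref{eq:def}, the local spheres and balls are
\[
 \mathcal S_\kappa=\{\theta:\|\theta\|^2=\kappa\sqrt{2A}\},\qquad
 \Theta_K=\{\theta:\|\theta\|^2\le K\sqrt{2A}\}.
\]
Let $q_\alpha$ be the null $(1-\alpha)$ quantile of $T$. The normal-reference power is $\beta^{\rm NR}_\alpha(\theta)=\Pr_\theta(T>q_\alpha)$.

Scaled Helmert contrasts give independent residuals $V_{ia}\sim N(0,w_i\Sigma_i)$, $1\le a<n_i$, which are independent of $X_0$. As in Bennett (1951) and Wang (2026), put $m=\min(n_1,n_2)-1$ and form the matched residuals $X_a=V_{1a}+V_{2a}\sim N(0,\Omega)$, $1\le a\le m$. Write
\[
 X=(X_0,\ldots,X_m),\qquad G=X^\top X .
\]
The spherical test is a rotation test in the sense of Langsrud (2005). It compares $T=G_{00}$ with independent draws of $U^\top GU$, where $U$ is uniform on the unit sphere. We use two facts from Wang (2026, Theorem 2.1). The test has level $\alpha$ under every Gaussian null. If $m$ and the number of draws tend to infinity, as we assume in asymptotic statements, its power satisfies
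\begin{equation}\label{eq:sph}
 \sup_{\theta\in\Theta_K}|\beta^{\rm sph}_\alpha(\theta)-\beta^{\rm NR}_\alpha(\theta)|\longrightarrow0
\end{equation}
along any sequence of dimensions and covariances.

\subsection{Invariant tests}
A test based on $X$ is \emph{invariant} if its rejection probability is unchanged by $X\mapsto OX$ for every orthogonal $O$. Equivalently, it is a function $\phi(G)\in[0,1]$. Let $P_\theta$ be the law of $G$, so that $P_\theta\phi$ is the power. We allow $\phi$ to be chosen with knowledge of the eigenvalues of $\Omega$ and of the signal energy in each eigenspace.

Let $P^{\rm full}_\theta$ be the law of the Gram matrix of $X_0$ and all the $V_{ia}$. Observing this matrix is equivalent to observing the Euclidean distances among the $n$ original observations. Tests based on it include Hotelling's test and its shrinkage versions, Gaussian random projection tests, and distance, radial-kernel and nearest-neighbor tests.

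With $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, define the directional diameters
\[
 \mathcal D_\kappa=\sup_{\theta,\vartheta\in\mathcal S_\kappa}\Hel(P_\theta,P_\vartheta),\qquad
 \mathcal D^{\rm full}_\kappa=\sup_{\theta,\vartheta\in\mathcal S_\kappa}\Hel(P^{\rm full}_\theta,P^{\rm full}_\vartheta).
\]
In the statements below, the positive constants $c$ and $C$ depend only on their subscripts.

\section{Directional information and optimality}\label{sec:main}
\subsection{Information boundaries}

\begin{theorem}[Exact order of the directional information]\label{thm:main}
Let $0<\kappa\le K$. For every $m\ge1$, every $p\ge1$ and every nonzero $\Omega\succeq0$,
\[
 c_\kappa\min\{1,\sqrt m\,d\}\ \le\ \mathcal D_\kappa\ \le\ C_K\min\{1,\sqrt m\,d\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:boundary}.\end{proof}

The theorem requires no bound on the condition number and no spreading of the signal. When $md^2$ is small, a signal in the null space of $\Omega$ is nearly indistinguishable, through $G$, from one along its leading eigenvector.

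\begin{cor}[The squared norm alone]\label{cor:T}
Let $F_\theta$ be the distribution function of $T$. For every nonzero $\Omega\succeq0$,
\[
 c_\kappa d\le\sup_{\theta,\vartheta\in\mathcal S_\kappa}\|F_\theta-F_\vartheta\|_\infty\le C_\kappa d .
\]
\end{cor}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Hence the residuals multiply the directional information by $\sqrt m$, until it saturates. If $m^{-1/2}\lesssim d\ll1$, the law of $T$ is nearly free of the direction but the law of $G$ is not.

The next result refines this comparison. The $j$th cumulant of $T$ is $2^{j-1}(j-1)!\{\tr(\Omega^j)+j\theta^\top\Omega^{j-1}\theta\}$. Two signals therefore give the same first $k$ cumulants exactly when
\begin{equation}\label{eq:match}
 \theta^\top\Omega^j\theta=\vartheta^\top\Omega^j\vartheta,\qquad 0\le j<k .
\end{equation}
The gap between the next cumulants of $T/\sqrt{2A}$ is a constant multiple of
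\[
 \delta_k=|\theta^\top\Omega^k\theta-\vartheta^\top\Omega^k\vartheta|\,/A^{(k+1)/2}.
\]

\begin{theorem}[Information after matching cumulants]\label{thm:cum}
Let $1\le k\le m\le r^{-2}$, and let $\theta,\vartheta\in\Theta_K$ satisfy \eqref{eq:match}. Then
\[
 c_{K,k}\,m^{k/2}\delta_k\le\Hel(P_\theta,P_\vartheta)
 \le C_{K,k}\{m^{k/2}\delta_k+(\sqrt m\,r)^{k+1}\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:boundary}.\end{proof}

Since $\delta_k\le\sqrt2Kr^k$, the distance is at most of order $(\sqrt m\,r)^k$.

\subsection{Optimality of the squared-norm test}

\begin{theorem}[A finite-sample power bound]\label{thm:power}
Let $0<\kappa\le K$. For all $m\ge1$, $p\ge1$ and nonzero $\Omega\succeq0$, there is a law $Q_\kappa$ whose density with respect to $P_0$ is an increasing function of $T$, and
\begin{equation}\label{eq:suff}
 \sup_{\theta\in\mathcal S_\kappa}\Hel(P_\theta,Q_\kappa)\le C_K\sqrt m\,d .
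\end{equation}
Consequently, for every $\alpha\in(0,1)$, every invariant test with $P_0\phi\le\alpha$ and every $\theta\in\Theta_K$,
\begin{equation}\label{eq:regret}
 P_\theta\phi\le\beta^{\rm NR}_\alpha(\theta)+2C_K\sqrt m\,d .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:prior}.\end{proof}

The bound also constrains tests that are not invariant. If $\psi(X)$ has level $\alpha$ for all covariances, then the Haar average of $\psi(OX)$ is an invariant test of level $\alpha$. Thus \eqref{eq:regret} bounds the power of $\psi$ averaged over the parameters $(O\theta,O\Omega O^\top)$. When $md^2$ is small, the gains of thresholding or diagonal standardization in one coordinate system cannot persist on average over coordinate systems.

\begin{theorem}[Exact boundary for uniform optimality]\label{thm:iff}
Fix $\alpha\in(0,1)$ and $K>0$. Let $m,p\to\infty$ along any sequence of nonzero covariances. The following are equivalent.
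\begin{enumerate}
\item[(i)] $md^2\to0$.
\item[(ii)] Every sequence of invariant tests with $P_0\phi\le\alpha$ satisfies
\begin{equation}\label{eq:ump}
 \limsup\ \sup_{\theta\in\Theta_K}\{P_\theta\phi-\beta^{\rm sph}_\alpha(\theta)\}\le0 .
\end{equation}
\item[(iii)] Every sequence of invariant tests having level $\alpha$ under all Gaussian nulls satisfies \eqref{eq:ump}.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:converse}.\end{proof}

Below the boundary, the spherical test is as good as any invariant competitor that knows the spectrum. Otherwise it is beaten at some local signal, along a subsequence, by a test that is valid in finite samples for every covariance.

For example, suppose that the eigenvalues lie in a fixed compact subset of $(0,\infty)$ and $\lambda_1-\lambda_p$ is bounded away from zero. Then (i) is $m/p\to0$. For $\Omega=\operatorname{diag}(\lambda,1,\ldots,1)$, it is $|\lambda-1|=o(\sqrt{p/m})$. The condition $r\to0$, which gives asymptotic normality of $T$, allows the much larger range $\lambda=o(\sqrt p)$.

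\subsection{The full samples}
Matching discards some of the residual information. If $\Sigma_2=t\Sigma_1$ for some $t>0$, all residuals can be rescaled to have covariance $\Omega$. Theorems~\ref{thm:main}, \ref{thm:cum} and~\ref{thm:power} then apply to $P_\theta^{\rm full}$ with $m$ replaced by $n-2$. The next theorem allows covariances with no common eigenbasis. Write $d(\Sigma_i)$ for the quantity $d$ computed from $\Sigma_i$.

\begin{theorem}[All tests based on interpoint distances]\label{thm:full}
Suppose $t\Sigma_1\preceq\Sigma_2\preceq\tau t\Sigma_1$ for some $t>0$ and $\tau\ge1$. For $0<\kappa\le K$,
\[
 c_{\kappa,\tau}\min\Big\{1,\max_{i=1,2}\sqrt{n_i}\,d(\Sigma_i)\Big\}
 \le\mathcal D^{\rm full}_\kappa\le C_{K,\tau}\min\{1,\sqrt n\,r\}.
\]
Moreover, every test based on the interpoint distances with $P_0^{\rm full}\phi\le\alpha$ satisfies
\[
 P^{\rm full}_\theta\phi\le\beta^{\rm NR}_\alpha(\theta)+C_{K,\tau}\sqrt n\,r,\qquad\theta\in\Theta_K .
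\]
\end{theorem}
\begin{proof}See Appendices~\ref{app:boundary} and~\ref{app:prior}.\end{proof}

The two bounds on $\mathcal D_\kappa^{\rm full}$ have the same order whenever the covariance of the larger sample has condition number bounded away from one. If $\tau$ is bounded, $n_1\asymp n_2$, and $\lambda_p/\lambda_1$ is bounded away from one, then $nr^2\asymp md^2$. In that case Theorem~\ref{thm:iff} holds for all tests based on interpoint distances.

\section{Discussion}\label{sec:disc}
The normalized spectral range governs two different questions. The power of the squared-norm test can be predicted from the signal norm when $d$ is small. That power is the best attainable by an invariant test when $\sqrt m\,d$ is small. In the latter regime, no choice of shrinkage or projection based on $G$ improves the first-order local power, so a gain requires prior information about the coordinates.

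All results assume Gaussian observations, and the constants have not been optimized. The order in Theorem~\ref{thm:main} is sharp, and hence so is the order in \eqref{eq:suff} when $md^2\le1$. We do not claim that the order of the power difference in \eqref{eq:regret} is sharp. For the full samples, the exact diameter remains open for incomparable covariances, and for nonproportional covariances when that of the larger sample is nearly spherical.

\appendix
\section{The Fisher information of a Gram matrix}\label{app:fisher}
We use the following standard facts. The squared Hellinger distance is jointly convex, lower semicontinuous under weak convergence, and nonincreasing under Markov kernels. It is at most the Kullback--Leibler divergence, and $|P\phi-Q\phi|\le\Hel(P,Q)$ for every test $\phi$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable and $e_0,\ldots,e_{N-1}$ for the standard basis of $\R^N$.

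In this appendix, $X$ is a $p\times N$ matrix with independent columns
\begin{equation}\label{eq:model}
 X_a\sim N(\one_{\{a=0\}}\theta,\Gamma_a),\qquad 0\le a<N,
\end{equation}
where $\Gamma_a\succ0$, and $P_\theta$ is the law of $G=X^\top X$. As the image of a Gaussian location family, $(P_\theta)$ is differentiable in quadratic mean. Its score in direction $v\in\R^p$ is
\[
 S_v=\E\{v^\top\Gamma_0^{-1}(X_0-\theta)\mid G\}.
\]
Put $\mathcal I(\theta;v)=\E S_v^2$. Integrating the derivative of the square root of the density along a path $\theta(t)$ from $\theta$ to $\vartheta$ gives
\begin{equation}\label{eq:path}
 \Hel(P_\theta,P_\vartheta)\le\frac12\int\mathcal I\{\theta(t);\dot\theta(t)\}^{1/2}\,dt .
\end{equation}

\begin{lem}[Sums over walks]\label{lem:walk}
Let $I$ be finite, let $z_i$, $i\in I$, be independent $N(0,I_N)$ vectors, and put $W_i=z_iz_i^\top-I_N$. For $j\ge1$ and $0\le b<N$, let
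\[
 F_b=\sum_{\mathbf i}\sum_{\mathbf a}c(\mathbf i,\mathbf a)\prod_{l=1}^j(W_{i_l})_{a_{l-1}a_l}.
\]
Here $\mathbf i$ ranges over $j$-tuples of distinct elements of $I$, and $\mathbf a$ over $(a_0,\ldots,a_j)\in\{0,\ldots,N-1\}^{j+1}$ with $a_0=0$ and $a_j=b$. Suppose the family of coefficients is independent of $(z_i)$ and $\|c(\mathbf i,\mathbf a)\|_2\le h\prod_l\gamma_{i_l}$. Then the $F_b$ are mutually orthogonal, and
\[
 \E F_b^2\le3h^2\Big(\sum_i\gamma_i^2\Big)^j(N+2j)^{j-1}.
\]
\end{lem}
\begin{proof}
Expand $\E F_bF_{b'}$ over $(\mathbf i,\mathbf a)$ and $(\mathbf i',\mathbf a')$. The $W_i$ are independent and centered, so a term vanishes unless $\mathbf i'$ is a permutation of $\mathbf i$. The coefficients then contribute at most $h^2\prod_l\gamma_{i_l}^2$ in absolute value. Also,
\[
 \E\{(W_i)_{xy}(W_i)_{x'y'}\}=\one_{\{x=x',\,y=y'\}}+\one_{\{x=y',\,y=x'\}}\ge0 .
\]
Fix $\mathbf i$ and $\mathbf a$, and regard $\mathbf a$ as a walk with $j$ labeled edges. Summed over $\mathbf i'$ and $\mathbf a'$, the Gaussian factors count the ways to reorder and orient these edges into a walk from $0$ to $b'$. The parities of the vertex degrees force $b'=b$, which proves orthogonality.

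Split each edge into two half-edges, and add one external half-edge at $0$ and one at $b$. A rearranged walk pairs these $2j+2$ half-edges, with each pair at a common vertex. The pairing determines the order and the orientations. By Wick's formula, there are $\E\prod_{l=0}^jZ_{a_l}^2$ pairings of this kind, where $Z\sim N(0,I_N)$. Summing over $a_1,\ldots,a_{j-1}$ gives
\[
 \E\{Z_0^2Z_b^2\|Z\|^{2j-2}\}\le\E\{Z_0^4\|Z\|^{2j-2}\}=3\prod_{l=2}^j(N+2l).
\]
Summation over $\mathbf i$ completes the proof.
\end{proof}

For a symmetric $N\times N$ matrix $\Lambda\preceq0$, let $\E_\Lambda$ denote expectation under the probability measure with density proportional to $\exp\{\tr(\Lambda G)\}$. Define the $p\times N$ matrix $\Psi(\Lambda)=(\E_\Lambda X)\Lambda$.

\begin{lem}[Information bound]\label{lem:info}
Fix $\theta$ and $v$. Suppose that, possibly on an enlarged probability space,
\[
 G=\widetilde G+\sum_{i\in I}\ell_iz_iz_i^\top,\qquad \widetilde G\succeq0,\quad \ell_i>0,
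\]
and that $\Xi$ is a random $p\times N$ matrix. Assume that the $z_i$ are independent $N(0,I_N)$ vectors, independent of $(\widetilde G,\Xi)$, and that
\[
 \E_\Lambda\Xi=\Psi(\Lambda)\quad\text{for all }\Lambda\preceq0,\qquad
 \|x^\top\Xi e_a\|_2\le\xi\|x\|\quad\text{for all }x,a .
\]
Put $B=\sum_i\ell_i^2$, let $\omega\ge\max_{a,i}\|\Gamma_a-\ell_iI_p\|_{\rm op}$, and define
\[
 h_j=\max_{\mathbf a,\mathbf i}\big|v^\top(\Gamma_{a_1}-\ell_{i_1}I_p)\cdots(\Gamma_{a_j}-\ell_{i_j}I_p)\theta\big|,\qquad h_0=|v^\top\theta| .
\]
For every integer $J\ge1$ with $J\max_i\ell_i^2\le B/2$,
\begin{equation}\label{eq:info}
 \mathcal I(\theta;v)^{1/2}\le\frac4{\sqrt B}\sum_{j=0}^{J-1}h_j\Big\{\frac{4(N+2j+2)}B\Big\}^{j/2}
 +4\xi\|v\|\Big\{\frac{4\omega^2(N+2J)}B\Big\}^{J/2}.
\end{equation}
If also $16\omega^2(N+2J)\le B$ and $1\le k\le J$, then the summands with $j\ge k$ and the last term total at most
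\begin{equation}\label{eq:tail}
 C_k\Big(\frac{N\omega^2}B\Big)^{k/2}\|v\|\Big\{\frac{\|\theta\|}{\sqrt B}+\xi J^{k/2}2^{-J}\Big\}.
\end{equation}
\end{lem}
\begin{proof}
\emph{Reduction to unbiased estimation.} Write $M=\E_\Lambda X$ and $\Psi=M\Lambda$. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
 Me_a=\one_{\{a=0\}}\theta+2\Gamma_a\Psi e_a .
\end{equation}
In particular, $\E_\Lambda S_v=2v^\top\Psi e_0$. Suppose $S\in L^2$ also satisfies $\E_\Lambda S=2v^\top\Psi e_0$ for all $\Lambda\preceq0$. A finite signed measure on the positive semidefinite cone is determined by its Laplace transform. Hence $S_v=\E(S\mid G)$ and $\mathcal I(\theta;v)\le\E S^2$. We construct such an $S$.

\emph{The resolvent expansion.} For $\ell>0$, put $R_\ell=\Lambda(I_N-2\ell\Lambda)^{-1}$, which is symmetric. The identity $\Psi(I_N-2\ell\Lambda)=(M-2\ell\Psi)\Lambda$ and \eqref{eq:ibp} give
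\[
 \Psi e_a=\sum_b(R_\ell)_{ab}\{\one_{\{b=0\}}\theta+2(\Gamma_b-\ell I_p)\Psi e_b\}.
\]
Start from $a_0=0$ and apply this formula successively with $\ell_{i_1},\ldots,\ell_{i_J}$. Writing $D_l=\Gamma_{a_l}-\ell_{i_l}I_p$, we obtain
\begin{align}
 2v^\top\Psi e_0={}&\sum_{j=0}^{J-1}\ \sum_{\substack{a_1,\ldots,a_j\\a_{j+1}=0}}
 v^\top D_1\cdots D_j\theta\prod_{l=1}^{j+1}(2R_{\ell_{i_l}})_{a_{l-1}a_l}\notag\\
 &+2\sum_{a_1,\ldots,a_J}v^\top D_1\cdots D_J\Psi e_{a_J}\prod_{l=1}^{J}(2R_{\ell_{i_l}})_{a_{l-1}a_l}.\label{eq:expand}
\end{align}

\emph{The estimator.} The tilting density factorizes. Under $\E_\Lambda$, the $z_i$ and $(\widetilde G,\Xi)$ therefore remain independent, and $z_i\sim N\{0,(I_N-2\ell_i\Lambda)^{-1}\}$. Thus $\E_\Lambda(W_i/\ell_i)=2R_{\ell_i}$. For distinct $i_1,\ldots,i_J$, replacing $2R_{\ell_i}$ by $W_i/\ell_i$ and $\Psi$ by $\Xi$ on the right of \eqref{eq:expand} gives an unbiased estimator of $2v^\top\Psi e_0$.

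Let $S$ be the average of these estimators when $i_1,\ldots,i_J$ are drawn successively without replacement, with probabilities proportional to $\ell_i^2$. At least $B/2$ of the total weight remains at each draw. The probability of an initial segment $(i_1,\ldots,i_j)$ is therefore at most $\prod_l(2\ell_{i_l}^2/B)$.

Apply Lemma~\ref{lem:walk} with $\gamma_i=2\ell_i/B$, so that $\sum_i\gamma_i^2=4/B$. The $j$th summand of $S$ has squared norm at most
\[
 3h_j^2(4/B)^{j+1}(N+2j+2)^j .
\]
The last term is a sum of $N$ orthogonal variables indexed by $a_J$. Its squared norm is at most
\[
 12N\xi^2\|v\|^2\omega^{2J}(4/B)^J(N+2J)^{J-1}.
\]
The triangle inequality proves \eqref{eq:info}.

For \eqref{eq:tail}, use $h_j\le\|v\|\|\theta\|\omega^j$. For $j<J$, the factor $\{4\omega^2(N+2j+2)/B\}^{1/2}$ is at most $1/2$, and also at most $2(2j+3)^{1/2}(N\omega^2/B)^{1/2}$. In each term, use the second bound for $k$ factors and the first for the others, and then sum.
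\end{proof}

\section{Proofs for the information boundaries}\label{app:boundary}
\subsection{Upper bounds in terms of the largest eigenvalue}

\begin{prop}\label{prop:r}
Consider \eqref{eq:model} with possibly singular $\Gamma_a$ satisfying $\Omega\preceq\Gamma_a\preceq\tau\Omega$. Let $\theta,\vartheta\in\Theta_K$ have equal norms. Then
\[
 \Hel(P_\theta,P_\vartheta)\le C_{K,\tau}\sqrt N\,r .
\]
If all $\Gamma_a=\Omega$ and \eqref{eq:match} holds, then
$\Hel(P_\theta,P_\vartheta)\le C_{K,k}\{N^{k/2}\delta_k+(\sqrt N\,r)^{k+1}\}$.
\end{prop}
\begin{proof}
Adding $\eta I_p$ to $\Omega$ and to every $\Gamma_a$ preserves the hypotheses. By lower semicontinuity as $\eta\downarrow0$, we may assume $\Omega\succ0$. Put $J=\lfloor(40\tau r)^{-2}\rfloor$, with $\tau=1$ for the second assertion. Since $\Hel\le\sqrt2$, the assertions are trivial unless $N\le J$, and the second is trivial unless $k+1\le J$. We assume these inequalities.

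\emph{Extracting centered rows.} For $g\ge1$, put $L_g=2^{-g}\lambda_1$. Let $\Pi_g$ be the spectral projector of $\Omega$ for $(L_g,2L_g]$, and let $p_g$ be its rank. Call $g$ large if $p_g\ge24N$. The other blocks contribute at most $\sum_g24N(2L_g)^2=32N\lambda_1^2\le A/2$ to $A$. From now on, sums over $g$ run over the large blocks, so
\begin{equation}\label{eq:mass}
 \sum_gp_gL_g^2\ge A/8 .
\end{equation}
Since $\Gamma_a\succeq\sum_gL_g\Pi_g$, we can write $X=X'+\sum_g\sqrt{L_g}\,\Pi_gZ$, where $Z$ is a standard Gaussian matrix independent of $X'$. Choose, as a measurable function of $X'$, a matrix $E_g$ with $p_g-N$ orthonormal columns in the range of $\Pi_g$ such that $E_g^\top X'=0$. Put
\[
 Z_g=E_g^\top Z,\qquad \widetilde X=X'+\sum_g\sqrt{L_g}\,(\Pi_g-E_gE_g^\top)Z .
\]
Conditioning on $X'$ shows that the $Z_g$ are independent standard Gaussian matrices, independent of $(X',\widetilde X)$. Because $E_g^\top\widetilde X=0$,
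\[
 X=\widetilde X+\sum_g\sqrt{L_g}\,E_gZ_g,\qquad
 G=\widetilde X^\top\widetilde X+\sum_gL_gZ_g^\top Z_g .
\]
The tilting density is even in each $Z_g$, so $\E_\Lambda\widetilde X=\E_\Lambda X$. Also $\widetilde X=\E(X\mid X',\widetilde X)$, which gives
\begin{equation}\label{eq:Xt}
 \|x^\top\widetilde Xe_a\|_2^2\le(\|\theta\|^2+\tau\lambda_1)\|x\|^2 .
\end{equation}

Use $\lceil p_g/4\rceil$ rows of each $Z_g$ as the vectors $z_i$ of Lemma~\ref{lem:info}, with $\ell_i=L_g$. Then $B\ge A/32$ by \eqref{eq:mass}, and we may take $\omega=\tau\lambda_1$. The choice of $J$ gives $J\max_i\ell_i^2\le B/2$ and $16\omega^2(N+2J)\le48A/1600\le B$.

\emph{Constructing $\Xi$.} The remaining $\nu_g$ rows of $Z_g$ have a standard Wishart Gram matrix $H_g$, and $\nu_g-N-3\ge p_g/2$. Define
\[
 \widehat\Lambda_g=\frac{I_N-(\nu_g-N-1)H_g^{-1}}{2L_g}.
\]
Under $\E_\Lambda$, the matrix $H_g$ is Wishart with scale $(I_N-2L_g\Lambda)^{-1}$. The formula for the mean of an inverse Wishart matrix gives $\E_\Lambda\widehat\Lambda_g=\Lambda$. Under the original law, $1/(u^\top H_g^{-1}u)\sim\chi^2_{\nu_g-N+1}$ for each unit vector $u$. Hence
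\[
 \E(u^\top\widehat\Lambda_gu)^2=\frac1{2L_g^2(\nu_g-N-3)}\le\frac1{p_gL_g^2}.
\]
Let $\widehat\Lambda$ be the average of these independent centered matrices, with weights proportional to $p_gL_g^2$. By \eqref{eq:mass} and polarization, each entry of $\widehat\Lambda$ has $L^2$ norm at most $(8/A)^{1/2}$.

Put $\Xi=\widetilde X\widehat\Lambda$. Its two factors are independent under every $\E_\Lambda$, so $\E_\Lambda\Xi=\Psi(\Lambda)$. By \eqref{eq:Xt}, we may take $\xi=N\{8(\|\theta\|^2+\tau\lambda_1)/A\}^{1/2}$. If $\theta\in\Theta_K$ and $\|v\|\le\|\theta\|$, then $\xi\|v\|\le C_{K,\tau}N\le C_{K,\tau}J$. Consequently \eqref{eq:tail} is at most
\begin{equation}\label{eq:tail2}
 C_{K,\tau,k}(\sqrt N\,r)^k .
\end{equation}

\emph{Choosing the paths.} For the first assertion, join $\theta$ to $\vartheta$ by a great circle, parametrized by angle. Then $\|\dot\theta\|=\|\theta\|$ and $h_0=0$. Apply \eqref{eq:path} and \eqref{eq:tail2} with $k=1$.

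For the second assertion, work in an eigenbasis of $\Omega$. Changing the sign of a row of $X$ does not change $G$, so $P_\theta$ depends only on the $|\theta_i|$. Use the path
\[
 \theta_i(t)=(\theta_i^2\cos^2t+\vartheta_i^2\sin^2t)^{1/2},\qquad0\le t\le\pi/2 .
\]
It has constant norm. Since $\dot\theta_i(t)^2\le\theta_i^2\sin^2t+\vartheta_i^2\cos^2t$, its speed is at most $\|\theta\|$. Moreover,
\[
 \dot\theta(t)^\top\Omega^j\theta(t)=(\vartheta^\top\Omega^j\vartheta-\theta^\top\Omega^j\theta)\sin t\cos t .
\]
Thus $h_j=0$ for $j<k$ and $h_k\le A^{(k+1)/2}\delta_k$. The summand $j=k$ in \eqref{eq:info} is at most $C_kN^{k/2}\delta_k$. The rest is bounded by \eqref{eq:tail2} with $k+1$ in place of $k$.
\end{proof}

With $N=m+1$, the proposition gives the upper bound in Theorem~\ref{thm:cum}. It also gives the upper bound in Theorem~\ref{thm:main} when $\lambda_p\le\lambda_1/2$, because then $r\le2d$.

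For Theorem~\ref{thm:full}, rescale the residuals of the two samples to have covariances
\begin{equation}\label{eq:rescale}
 \Gamma^{(1)}=(w_1+\tau tw_2)\Sigma_1,\qquad \Gamma^{(2)}=(w_1/t+w_2)\Sigma_2 .
\end{equation}
This is a bijection of the Gram data, and $\Omega\preceq\Gamma^{(i)}\preceq\tau\Omega$. The proposition with $N=n-1$ gives the upper bound on $\mathcal D_\kappa^{\rm full}$.

\subsection{Nearly spherical covariances}
It remains to prove the upper bound in Theorem~\ref{thm:main} when $\lambda_p>\lambda_1/2$. Here $m$ may greatly exceed $p$, and the preceding extraction is unavailable. Take $\Omega$ diagonal, scale so that $\lambda_1=1$, and put $\omega=1-\lambda_p<1/2$ and $N=m+1$. Since $A\le p$, it suffices to prove
\begin{equation}\label{eq:goal}
 \Hel^2(P_\theta,P_\vartheta)\le C_KN\omega^2/p
\end{equation}
for distinct $\theta,\vartheta\in\Theta_K$ of equal norm. We may assume $N\omega^2/p\le10^{-3}$.

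Let $O=I_p-2uu^\top$ be the reflection taking $\theta$ to $\vartheta$. Then $P_\theta$ is also the Gram law for the parameters $(\vartheta,O\Omega O)$. The Gaussian Kullback--Leibler formula and the Kantorovich inequality give
\begin{equation}\label{eq:reflect}
 \Hel^2(P_\theta,P_\vartheta)\le2N\{(u^\top\Omega u)(u^\top\Omega^{-1}u)-1\}\le N\omega^2 .
\end{equation}
This proves \eqref{eq:goal} for bounded $p$, so assume $p\ge2000$ and $K\sqrt{2p}\le p/16$.

Partition the coordinates into sets $\mathcal J_1,\mathcal J_2,\mathcal J_3$, each of size at least $p/4$, and fix a coordinate vector $e$ belonging to $\mathcal J_2$. Any $\theta$ can be moved to $\|\theta\|e$ in two steps that preserve the norm. The first moves the energy in $\mathcal J_1\cup\mathcal J_2$ to $e$, and the second moves the energy in $\mathcal J_3$ to $e$. Each step leaves the coordinates in one of the sets unchanged. By the triangle inequality, we may therefore assume that $\theta$ and $\vartheta$ agree on one of the sets, denoted by $\mathcal J$.

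Write $G=\sum_ix_ix_i^\top$, where the rows $x_i\sim N(\theta_ie_0,\lambda_iI_N)$ are independent. Give each row in $\mathcal J$ a random sign. Its density relative to $N(0,\lambda_iI_N)$ becomes
\[
 \exp\{-\theta_i^2/(2\lambda_i)\}\cosh(\theta_ix_{i0}/\lambda_i)\ge\exp(-\theta_i^2).
\]
The row can thus be generated by an independent coin. With probability $\exp(-\theta_i^2)$ it is drawn from $N(0,\lambda_iI_N)$, and otherwise from a complementary law. These laws and probabilities are the same under $\theta$ and $\vartheta$.

Let $I\subset\mathcal J$ be the set of rows of the first kind. The size of $\mathcal J\setminus I$ has mean and variance at most $\|\theta\|^2\le p/16$. Chebyshev's inequality gives $\Pr(|I|<p/8)\le16/p$.

Condition on $I$. The rows in $\mathcal J\setminus I$ add an independent matrix with the same law under both signals, so deleting them cannot decrease the distance. Let $\Hel_I$ be the distance in the remaining Gaussian model. Its two signals have equal norms and are supported on $\mathcal J^c$. Convexity gives $\Hel^2(P_\theta,P_\vartheta)\le\E\Hel_I^2$, and \eqref{eq:reflect} gives $\Hel_I^2\le N\omega^2$ for every $I$.

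Suppose $|I|\ge p/8$, and join the two signals by a great circle supported on $\mathcal J^c$. At each point of this path, apply Lemma~\ref{lem:info} with $\ell_i=\lambda_i$ and $z_i=x_i/\sqrt{\lambda_i}$ for $i\in I$. Let $\Xi$ have rows $(x_i-\E x_i)/(2\lambda_i)$ on $\mathcal J^c$ and zero rows on $I$. It is unbiased for $\Psi$ by \eqref{eq:ibp}, because $\E_\Lambda x_i=0$ on $I$.

We have $B\ge p/32$ and $h_0=0$, and we may take $\xi=1$. The choice $J=\lfloor p/2000\rfloor$ satisfies both conditions of the lemma. Hence \eqref{eq:path} and \eqref{eq:tail} with $k=1$ give
\[
 \Hel_I\le C_K(N\omega^2/p)^{1/2}(1+p^{1/4}J^{1/2}2^{-J})\le C_K'(N\omega^2/p)^{1/2}.
\]
Averaging over $I$ proves \eqref{eq:goal}.\qed

\subsection{Lower bounds}\label{app:lower}
Suppose a statistic has variances $v_P$ and $v_Q$ under $P$ and $Q$, and means that differ by $\Delta\ne0$. Centering it at the midpoint of the means and applying Cauchy--Schwarz gives
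\begin{equation}\label{eq:moment}
 \Hel^2(P,Q)\ge\Delta^2/(\Delta^2+2v_P+2v_Q).
\end{equation}
For symmetric $M$, we have $\Var(X_0^\top MX_0)=2\tr\{(M\Omega)^2\}+4\theta^\top M\Omega M\theta$. Thus, on $\Theta_K$,
\begin{equation}\label{eq:quad}
 \Var(X_0^\top MX_0)\le C_KA\|M\|_{\rm op}^2,\qquad \E(X_0^\top\Omega X_0)^2\le C_KA^2 .
\end{equation}

\begin{proof}[Lower bounds in Theorems~\ref{thm:main} and~\ref{thm:full}]
Suppose $m'$ residuals $X_1,\ldots,X_{m'}$ have covariance $\Gamma$, where $\Omega\preceq\Gamma\preceq\tau\Omega$. Let $\gamma_+$ and $\gamma_-$ be its extreme eigenvalues, and put $d'=(\gamma_+-\gamma_-)/\sqrt A\ge d(\Gamma)$. Consider
\[
 \frac1{m'}\sum_{a=1}^{m'}(X_a^\top X_0)^2-\gamma_-\|X_0\|^2 .
\]
Given $X_0$, this statistic has mean $X_0^\top(\Gamma-\gamma_-I_p)X_0$ and variance $2(X_0^\top\Gamma X_0)^2/m'$. Choose $\theta,\vartheta\in\mathcal S_\kappa$ along eigenvectors for $\gamma_+$ and $\gamma_-$. The means differ by $\sqrt2\kappa Ad'$. By \eqref{eq:quad}, the variances are at most $C_{\kappa,\tau}A^2(d'^2+1/m')$. Now \eqref{eq:moment} gives $\Hel^2\ge c_{\kappa,\tau}\min\{1,m'd'^2\}$. Take $(\Gamma,m')=(\Omega,m)$ for Theorem~\ref{thm:main}, and $(\Gamma^{(i)},n_i-1)$ from \eqref{eq:rescale} for Theorem~\ref{thm:full}.
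\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:cum}]
Let $\widehat\Omega_1,\ldots,\widehat\Omega_k$ be the sample second-moment matrices of disjoint batches of $b=\lfloor m/k\rfloor$ residuals. Put $y_0=X_0$ and $y_l=\widehat\Omega_ly_{l-1}$. For fixed vectors $x$ and $y$,
\[
 \E\{x^\top(\widehat\Omega_l-\Omega)y\}^2\le2(x^\top\Omega x)(y^\top\Omega y)/b .
\]
Since $\lambda_1^2\le A/b$, it follows that $\E(y_l^\top\Omega y_l\mid y_0,\ldots,y_{l-1})\le(3A/b)\,y_{l-1}^\top\Omega y_{l-1}$. The martingale decomposition
\[
 X_0^\top y_k-X_0^\top\Omega^kX_0=\sum_{l=1}^kX_0^\top\Omega^{k-l}(\widehat\Omega_l-\Omega)y_{l-1}
\]
then gives
\[
 \Var(X_0^\top y_k\mid X_0)\le(2k/b)(3A/b)^{k-1}(X_0^\top\Omega X_0)^2 .
\]
By \eqref{eq:quad}, $\Var(X_0^\top y_k)\le C_{K,k}A^{k+1}/m^k$. The means under $\theta$ and $\vartheta$ differ by $A^{(k+1)/2}\delta_k$. Since $m^{k/2}\delta_k\le\sqrt2K$, the result follows from \eqref{eq:moment}.
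\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:T}]
The upper bound follows from Theorem~\ref{thm:main} with $m=1$. For the lower bound, take $\theta,\vartheta\in\mathcal S_\kappa$ along eigenvectors for $\lambda_1$ and $\lambda_p$. The characteristic functions of $\widetilde T=(T-\tr\Omega)/\sqrt{2A}$ satisfy
\[
 \frac{\varphi_\theta(t)}{\varphi_\vartheta(t)}
 =\exp\Big\{\frac{-\sqrt2\,\kappa d\,t^2}{(1-\mathrm it\lambda_1\sqrt{2/A})(1-\mathrm it\lambda_p\sqrt{2/A})}\Big\}.
\]
Also $\varphi_\vartheta(t)=1+O_\kappa(|t|)$ uniformly in $\Omega$. Hence $\operatorname{Re}\{\varphi_\vartheta(t)-\varphi_\theta(t)\}\ge\kappa d\,t^2$ for $|t|\le t_0$, where $t_0>0$ depends only on $\kappa$. The function
\[
 f(x)=\int(t_0-|t|)_+e^{\mathrm itx}\,dt=2(1-\cos t_0x)/x^2
\]
has finite total variation, and
$c_\kappa d\le\E_\vartheta f(\widetilde T)-\E_\theta f(\widetilde T)\le\|f'\|_{L^1}\|F_\theta-F_\vartheta\|_\infty$.
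\end{proof}

\section{Proofs for optimality}
\subsection{The power bounds}\label{app:prior}
We prove Theorem~\ref{thm:power} and the last assertion of Theorem~\ref{thm:full} together. Here $P_\theta$ and $\mathcal D_s$ refer to either experiment. Put $\overline{\mathcal D}=\sup_{s\le K+1}\mathcal D_s$.

\emph{A prior for which $T$ is sufficient.} Let $U$ be uniform on the unit sphere of $\R^p$, and put $\varrho^2=p\kappa\sqrt{2/A}$. Let $\pi$ be the law of $\vartheta=\varrho\Omega U$ after reweighting $U$ by
\[
 w(U)=\exp(\varrho^2U^\top\Omega U/2)/\E\exp(\varrho^2U^\top\Omega U/2).
\]
Define $Q_\kappa=\int P_\vartheta\,\pi(d\vartheta)$. The likelihood ratio of $N(\varrho\Omega U,\Omega)$ to $N(0,\Omega)$ is $\exp(\varrho U^\top X_0-\varrho^2U^\top\Omega U/2)$, and the law of the residuals does not depend on the signal. Hence $dQ_\kappa/dP_0$ is proportional to $\E_U\exp(\varrho U^\top X_0)$, which is increasing in $T$.

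\emph{Concentration of the prior.} We may assume $\sqrt2Kd\le1/4$, since otherwise the required bounds are trivial. Let $M$ be symmetric with trace zero, and write $U=Z/\|Z\|$ with $Z\sim N(0,I_p)$. Then $pU^\top MU=\E(Z^\top MZ\mid U)$. By Jensen's inequality, expectations of convex functions of $pU^\top MU$ are bounded by those of $Z^\top MZ$.

First take $M=(\varrho^2/p)\{\Omega-(\tr\Omega/p)I_p\}$. Its eigenvalues $\nu_i$ satisfy $|\nu_i|\le1/4$, $\sum_i\nu_i=0$ and $\sum_i\nu_i^2\le2\kappa^2$. Jensen's inequality in the denominator of $w$ gives $w^2\le\exp(pU^\top MU)$, so
\[
 \E w^2\le\prod_i(1-2\nu_i)^{-1/2}\le\exp\Big\{\sum_i(\nu_i+2\nu_i^2)\Big\}\le e^{4K^2}.
\]
Next take $M=\Omega^2-(A/p)I_p$. Then $\tr(M^2)\le\sum_i(\lambda_i^2-\lambda_p^2)^2\le4A^2d^2$ and $\E(Z^\top MZ)^4\le60\{\tr(M^2)\}^2$. The strength $s(\vartheta)=\|\vartheta\|^2/\sqrt{2A}$ satisfies $s(\vartheta)-\kappa=(\kappa/A)\,pU^\top MU$. By Cauchy--Schwarz,
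\begin{equation}\label{eq:conc}
 \int\{s(\vartheta)-\kappa\}^2\,\pi(d\vartheta)\le C_Kd^2 .
\end{equation}

\emph{Changing the signal norm.} Let $\overline P_s$ be the mixture of $P_\theta$ over signals with eigencoordinates $\pm\lambda_i(s\sqrt{2/A})^{1/2}$ and independent uniform signs. These signals lie in $\mathcal S_s$, so $\Hel(P_\theta,\overline P_s)\le\mathcal D_s$ for every $\theta\in\mathcal S_s$.

Under this mixture, the standardized nondegenerate coordinates of $X_0$ are independent. They have densities $e^{-u_i/2}\cosh(\sqrt{u_i}\,x)$ relative to $N(0,1)$, where $u_i=s\lambda_i\sqrt{2/A}$. For one coordinate, the score in $u$ is $x\tanh(\sqrt u\,x)/(2\sqrt u)-1/2$. For $u\le1$, its variance is at most $\E x^4/4\le5/2$. For $u>1$, it is at most the information $1/(4u)$ of $N(\sqrt u,1)$. Since $\sum_i(\partial u_i/\partial s)^2=2$, the information in $s$ is at most $5$. Therefore $\Hel(\overline P_s,\overline P_{s'})\le2|s-s'|$.

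\emph{Conclusion.} For $\theta\in\mathcal S_\kappa$ and $s(\vartheta)\le K+1$, the triangle inequality gives
\[
 \Hel(P_\theta,P_\vartheta)\le2\overline{\mathcal D}+2|s(\vartheta)-\kappa| .
\]
This also holds when $s(\vartheta)>K+1$, because the right side then exceeds $\sqrt2$. Convexity and \eqref{eq:conc} yield $\Hel(P_\theta,Q_\kappa)\le C_K(\overline{\mathcal D}+d)$. Appendix~\ref{app:boundary} now gives \eqref{eq:suff}. Since $d\le r$, it also gives the bound $C_{K,\tau}\sqrt n\,r$ in the full experiment.

Finally, $\{T>q_\alpha\}$ is a most powerful level-$\alpha$ region for $P_0$ against $Q_\kappa$. Hence
\[
 P_\theta\phi\le Q_\kappa(T>q_\alpha)+\Hel(P_\theta,Q_\kappa)
 \le\beta^{\rm NR}_\alpha(\theta)+2\Hel(P_\theta,Q_\kappa).
\]
The case $\theta=0$ is immediate.\qed

\subsection{Proof of Theorem~\ref{thm:iff}}\label{app:converse}
By \eqref{eq:regret} and \eqref{eq:sph}, (i) implies (ii), and (ii) clearly implies (iii). Suppose (i) fails. Pass to a subsequence on which $md^2\ge\delta>0$ and $\lambda_j/\sqrt A\to\rho_j$ for every $j$. Let $Y$ consist of the last $m'\le m/2$ matched residuals, with $m'$ chosen below. For $x\in\R^p$, put
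\[
 \widetilde T(x)=\frac{\|x\|^2-\tr\Omega}{\sqrt{2A}},\qquad
 \widehat\sigma^2(x)=\frac{\|Y^\top x\|^2}{m'} .
\]
For fixed $x$, $\widehat\sigma^2(x)$ has the law of $(x^\top\Omega x)\chi^2_{m'}/m'$. In each of two cases, we find an invariant statistic $W$ and a signal sequence such that the test based on $\widetilde T$ is not most powerful for the limit laws of $(\widetilde T,W)$.

\emph{Case 1: $\rho_1=0$.} Then $d\le r\to0$. Take $m'=\lfloor\delta/(2d^2)\rfloor$, which tends to infinity. Put $M=(\Omega-\lambda_pI_p)/(\lambda_1-\lambda_p)$, so that $0\preceq M\preceq I_p$, and define
\begin{align*}
 W(x)&=\frac{\widehat\sigma^2(x)-\lambda_p\|x\|^2}{Ad}-\frac{\tr(M\Omega)}{\sqrt A}\\
 &=\frac{x^\top Mx-\tr(M\Omega)}{\sqrt A}+\frac{x^\top\Omega x}{A}\cdot\frac{\chi^2_{m'}/m'-1}{d}.
\end{align*}
At $x=X_0$, we have $x^\top\Omega x/A\to1$ in probability for signals in $\Theta_K$. The last term therefore converges to $N(0,4/\delta)$, asymptotically independently of $X_0$.

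Under the null, $\widetilde T$ and the first term are sums of independent centered chi-squared variables, with weights at most $r$ and bounded total variance. Along a further subsequence, $(\widetilde T,W)$ thus has a centered, nonsingular bivariate normal limit. For a signal in $\mathcal S_K$, the terms linear in the noise have variance $O(r)$. Signals along eigenvectors for $\lambda_1$ and $\lambda_p$ therefore shift the limit by $(K,\sqrt2K)$ and $(K,0)$, respectively. These shifts are not parallel. The almost surely unique most powerful test can be based on the first coordinate for at most one of them.

\emph{Case 2: $\rho_1>0$.} Take $m'=\lfloor m/2\rfloor$ and $W(x)=\widehat\sigma^2(x)/A$, so that $W(X_0)=X_0^\top\Omega X_0/A+o_P(1)$. Under the null, $(\widetilde T,W)$ converges in law to $(\zeta,V)$, where
\[
 \zeta=\sigma Z_0+\frac1{\sqrt2}\sum_{j\ge1}\rho_j(Z_j^2-1),\qquad
 V=1+\sum_{j\ge1}\rho_j^2(Z_j^2-1).
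\]
Here $\sigma^2=1-\sum_j\rho_j^2$, and the $Z_j$ are independent standard normal variables. To see this, retain the first $J$ eigencoordinates. The other normalized eigenvalues are at most $J^{-1/2}$. As $J\to\infty$, their contribution to $\widetilde T$ becomes Gaussian, and their contribution to $X_0^\top\Omega X_0/A$ has variance at most $2/J$. The law of $\zeta$ is continuous and has a unique $(1-\alpha)$ quantile $t_\alpha$ (Wang, 2026, Corollary 3.10 and its proof).

Choose $0<\kappa\le K$ with $\Pr(\zeta\le t_\alpha-\kappa)>0$. Take $\theta\in\mathcal S_\kappa$ along an eigenvector for $\lambda_p$. Since $\lambda_p/\sqrt A\le p^{-1/2}\to0$, the limit under this alternative is $(\zeta+\kappa,V)$.

Suppose that rejecting when the first coordinate exceeds $t_\alpha$ is most powerful for these limit laws $\mathbb P_0$ and $\mathbb P_1$. The Neyman--Pearson lemma gives a finite $\gamma\ge0$ such that $\mathbb P_1\ge\gamma\mathbb P_0$ on the rejection region and $\mathbb P_1\le\gamma\mathbb P_0$ on its complement. The choice of $\kappa$ forces $\gamma>0$. Put $f_L(t)=\Pr(\zeta\le t,\ L<V\le L+1)$. For $t\ge t_\alpha$,
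\[
 f_L(t)\ge f_L(t)-f_L(t-\kappa)\ge\gamma\{f_L(t+\kappa)-f_L(t)\}.
\]
Thus $f_L(t+\kappa)\le(1+1/\gamma)f_L(t)$. Iteration gives $f_L(L/\rho_1)\le e^{CL}f_L(t_\alpha)$ for large $L$, where $c$ and $C$ now denote constants free of $L$.

The variable
\[
 \eta=\sqrt2\,\zeta-\frac{V-1}{\rho_1}=\sqrt2\,\sigma Z_0+\sum_{j\ge2}\rho_j\Big(1-\frac{\rho_j}{\rho_1}\Big)(Z_j^2-1)
\]
has nonnegative chi-squared weights. Hence $\E e^{-t\eta}\le e^{t^2}$ for $t\ge0$, and
\[
 f_L(t_\alpha)\le\Pr\{\eta\le\sqrt2\,t_\alpha-(L-1)/\rho_1\}\le e^{-cL^2}
\]
for large $L$.

On the other hand, choose $u$ such that the event $\{|\eta|\le u,\ |V-\rho_1^2Z_1^2|\le u\}$ has positive probability. This event does not involve $Z_1$. Conditionally on it, $L<V\le L+1$ has probability at least $e^{-CL}$ for large $L$, and then $\zeta\le(u+L/\rho_1)/\sqrt2\le L/\rho_1$. Thus $f_L(L/\rho_1)\ge ce^{-CL}$. This contradicts the two upper bounds as $L\to\infty$.

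\emph{A competitor with finite-sample level.} In either case, some level-$\alpha$ test for the limit laws has power strictly above $\lim\beta_\alpha^{\rm NR}(\theta)$. Multiply it by a constant slightly below one and approximate it in $L^1$ under both laws. This gives a continuous $g:\R^2\to[0,1]$ whose limiting size is below $\alpha$ and whose limiting power is still above $\lim\beta_\alpha^{\rm NR}(\theta)$.

Fix an integer $b$. For large $m$, the columns $X_0,\ldots,X_b$ are not among those of $Y$. Put
\[
 g_a=g\{\widetilde T(X_a),W(X_a)\},\qquad
 \bar g=\frac1{b+1}\sum_{a=0}^bg_a,\qquad
 \phi=g_0\one_{\{\bar g\le\alpha\}} .
\]
This test is a function of $G$. Under any Gaussian null, the $g_a$ are exchangeable, even if the true covariance differs from the one used to define $\widetilde T$ and $W$. Therefore $\E\phi=\E(\bar g\one_{\{\bar g\le\alpha\}})\le\alpha$.

The variables $g_1,\ldots,g_b$ are asymptotically pairwise independent. In Case 2, this follows from $W(X_a)=X_a^\top\Omega X_a/A+o_P(1)$. In Case 1, condition on $X_a$ and $X_{a'}$. The Gaussian vectors $Y^\top X_a$ and $Y^\top X_{a'}$ then have independent coordinate pairs. Their common correlation is $O_P(r)$, because $\E(X_a^\top\Omega X_{a'})^2\le r^2A^2$. The two normalized chi-squared variables therefore have independent normal limits.

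Chebyshev's inequality now gives $\limsup\Pr_\theta(\bar g>\alpha)\le C/b$. For a sufficiently large fixed $b$, it follows that $\liminf\{P_\theta\phi-\beta^{\rm NR}_\alpha(\theta)\}>0$ along the subsequence. Off the subsequence, take $\phi=0$. By \eqref{eq:sph}, statement (iii) fails.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.

Bennett, B. M. (1951). Note on a solution of the generalized Behrens--Fisher problem. \emph{Ann. Inst. Statist. Math.} 2, 87--90.

Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

Bubeck, S., Ding, J., Eldan, R. and R\'acz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49, 503--532.

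Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

Dempster, A. P. (1958). A high dimensional two sample significance test. \emph{Ann. Math. Statist.} 29, 995--1010.

Feng, L., Zhou, L. and Wang, X. (2026). Elliptical regularized Hotelling testing for high dimensional data. arXiv:2606.25942.

Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} 28, 804--847.

Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. \emph{Ann. Math. Statist.} 36, 747--770.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

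Langsrud, \O. (2005). Rotation tests. \emph{Stat. Comput.} 15, 53--60.

Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.

Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. \emph{Ann. Statist.} 48, 1815--1847.

Lopes, M., Jacob, L. and Wainwright, M. J. (2011). A more powerful two-sample test in high dimensions using random projection. \emph{Adv. Neural Inf. Process. Syst.} 24, 1206--1214.

Ramdas, A., Reddi, S. J., P\'oczos, B., Singh, A. and Wasserman, L. (2015). Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655.

Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control} 2, 101--112.

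Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24, 3683--3710.

Wang, P. (2026). Two-sample Behrens--Fisher problems for high-dimensional data: noncentral normal-reference inference. arXiv:2611.14598.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. \emph{Biometrika} 109, 1117--1132.

\emph{When does covariance adjustment cost power in high-dimensional two-sample mean tests?} Preprint, arXiv:2612.45183.

Zhang, J.-T., Zhou, B., Guo, J. and Zhu, T. (2021). Two-sample Behrens--Fisher problems for high-dimensional data: a normal reference approach. \emph{J. Statist. Plann. Inference} 213, 142--161.

\endgroup
\end{document}
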